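\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Metric Entropy and the Computational Cost of Learning Multilayer Perceptrons with Functional Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilayer Perceptrons (MLPs) with functional inputs are universal approximators, and minimizing their empirical error is consistent. These properties say nothing about the amount of computation that learning requires. We relate this amount to the metric entropy of the set of input functions.

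Let this set be compact and convex, with entropy numbers of order $d^{-s}$ for some $s>1/2$, or let it be a H\"older or Sobolev ball of any order $s>0$. Consider bounded outputs and logistic MLPs of fixed depth and arbitrary width, with $\ell^1$ bounded numerical weights and weight functions of norm at most $B$. For $1\le B\le\eps^{-1/4}$, we give an algorithm that comes within $\eps$ of the best such MLP at a cost whose logarithm is of order
\[
\log(1/\eps)+\bigl(B\log(1/\eps)\bigr)^{1/(s+1)},
\]
and we prove that this order is optimal among statistical query algorithms. In that model, polynomial cost is therefore possible exactly when $B=O(\log^s(1/\eps))$. For the usual smoothness classes, the exponent $s$ of this threshold is optimal for all algorithms if learning parities with noise needs nearly exponential time. For one hidden layer, we also obtain upper and lower bounds for every bounded activation function, and the optimal order of the logarithm of the statistical query cost for logistic and ReLU networks on Gaussian processes with polynomially decreasing spectrum.
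\end{abstract}

\section{Introduction}
Spectra, growth curves and many other signals are best treated as elements of a function space \cite{RS}. An MLP accepts such an input once the weight vectors of its first layer are replaced by weight functions. In practice, both inputs and weights are projected on a finite dimensional space \cite{RDCV}. Rossi and Conan-Guez \cite{RC} proved that this model is a universal approximator on compact sets of functions, and that it is consistent when the number of examples, and then the dimension of the projection, go to infinity.

Training time was one of their reasons for using projections. Their consistency theorem, however, assumes that a global minimizer of the empirical error is available. Later work has supplied convergence rates for functional networks (see e.g.\ \cite{Shi,JM}), but the optimization step remains an obstacle. In the greedy method of \cite{BFM}, for instance, the selection of each new neuron is left to an oracle whose cost is not dimension free (see also \cite{Bach}).

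The known results for vector inputs do not settle the matter. Learning an MLP is hard in high dimension, and a function has infinitely many coordinates. On the other hand, the regularity of the functions is supposed to make functional data easier than arbitrary high dimensional data. We ask how much computation this regularity saves.

The answer has a simple form. Let $e_d$ be the precision to which an input can be described with $d$ bits. Under the hypotheses of section \ref{secInputs}, a budget exponential in $d$ is what it takes to learn the components of an MLP that oscillate at frequencies up to $d/e_d$. A logistic neuron with a weight function of norm $B$ contains, at precision $\eps$, frequencies up to $B\log(1/\eps)$. The logarithm of the cost is then found by solving
\begin{equation}\label{eqBalance}
d=e_d\,B\log(1/\eps).
\end{equation}
Our lower bounds are unconditional in the statistical query model. For unrestricted algorithms they are reductions from standard hard problems.

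Section \ref{secModel} defines the networks and the cost of learning. Section \ref{secInputs} shows that a convex set with $e_d$ of order $d^{-s}$, $s>1/2$, has projections that contain large balls. This geometric fact is what makes entropy a source of lower bounds. Section \ref{secCost} gives the bounds on the cost and compares them with earlier work. All proofs are in section \ref{secProofs}.

\section{Multilayer perceptrons with functional inputs}\label{secModel}
\subsection{Theoretical model}
Inputs belong to a separable space $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and Hilbert basis $(\phi_k)_{k\ge1}$. For an activation function $T$ and $B>0$, the class $\F_1(B)$ consists of the single hidden layer perceptrons
\[
g\mapsto\sum_{l=1}^La_lT(b_l+\langle w_l,g\rangle),\qquad \sum_l|a_l|\le1,\quad\|w_l\|\le B,
\]
where $L$ and the biases $b_l$ are arbitrary. Given $\alpha\ge1$, the class $\F_{m+1}(B)$ is the union of $\F_m(B)$ and of the functions
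\[
\sum_{l=1}^La_lT(b_l+\alpha f_l),\qquad\sum_l|a_l|\le1,\quad f_l\in\F_m(B).
\]
Thus $m$ bounds the number of hidden layers, and $\alpha$ bounds the $\ell^1$ norm of the weights of each hidden numerical neuron.

Examples are independent copies of a pair $(G,Y)$ with values in $L^2(\mu)\times[-1,1]$. Another common bound on $|Y|$ and on the output weights is handled by rescaling. The risk of a predictor $h$ is $\risk(h)=\E[(h(G)-Y)^2]$. A learner has \emph{error} at most $\eps$ for a class $\F$ if its output $h$ satisfies
\[
\E\risk(h)\le\inf_{f\in\F}\risk(f)+\eps
\]
for every distribution under consideration. We do not require $h$, or the regression function, to belong to $\F$.

\subsection{Cost}
We count as one operation an elementary operation on real numbers, a random draw, or the inner product of an input with another input or with some $\phi_k$.

\begin{definition}
A learner has \emph{cost} $N$ if it uses at most $N$ examples and $N$ operations, and if its output can be evaluated in $N$ operations.

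A \emph{statistical query (SQ) learner} \cite{Kearns} of cost $N$ obeys the same limits, but its examples have no labels. Instead, it may submit up to $N$ functions $\psi(g,y)$ with values in $[-1,1]$, each computable in $N$ operations. It receives $\E\psi(G,Y)$ up to an arbitrary error of size at most $1/N$.
\end{definition}

Replacing expectations by averages over fresh examples turns an SQ learner of cost $N$ into an ordinary learner of cost $(N/\eps)^{O(1)}$, with an additional error $\eps$. Our algorithms are SQ learners. Our SQ lower bounds use only the number and the precision of the queries. They remain valid if the learner knows the law of $G$ and has unlimited computing power.

For unrestricted learners we use two testing problems. In both, the number of examples is limited only by the cost.
\begin{itemize}
\item \emph{Learning parity with noise} (LPN) in dimension $D$. The vector $z$ is uniform on $\{\pm1\}^D$ and $Y\in\{\pm1\}$. One must decide whether $Y$ is an independent uniform sign, or $\E[Y|z]=\frac12\chi_S(z)$ for some set $S$, where $\chi_S(z)=\prod_{i\in S}z_i$. The best known algorithm has cost $2^{O(D/\log D)}$ \cite{BKW}.
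\item \emph{Continuous learning with errors} (CLWE) in dimension $D$. The vector $\xi$ is standard Gaussian in $\R^D$. One must decide whether an angle $\Theta$ is independent and uniform, or equals $6\sqrt D\langle v,\xi\rangle$ plus a standard Gaussian noise, modulo $2\pi$, for some unit vector $v$. See \cite{BRST} for its relation to worst case lattice problems.
\end{itemize}

\section{Input sets}\label{secInputs}
\subsection{Definition}
The entropy number $e_d(K)$ of a set $K\subset L^2(\mu)$ is the infimum of the radii $r$ such that $2^d$ balls of radius $r$ cover $K$. We fix $s>0$ and $A\ge1$, and use two hypotheses:
\begin{itemize}
\item[(H-1)] $e_d(K)\le Ad^{-s}$ for every $d\ge1$;
\item[(H-2)] for every $D\ge1$, there are orthonormal functions $u_1,\dots,u_D$, numbers $m_1,\dots,m_D$, a number $\rho\ge D^{-s-1/2}/A$ and a map $z\mapsto g(z)$ from $\{\pm1\}^D$ to $K$ such that $\langle g(z),u_i\rangle=m_i+\rho z_i$.
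\end{itemize}
Hypothesis (H-1) is used for the upper bounds. Hypothesis (H-2), used for the lower bounds, says that a projection of $K$ contains the vertices of a cube. We call the cubes \emph{explicit} if the inner products available to a learner can be computed from $z$ in $D^{O(1)}$ operations.

On $[0,1]$ with the trigonometric basis, both hypotheses hold with explicit cubes for
\begin{itemize}
\item the H\"older and $L^2$ Sobolev balls of order $s$;
\item the ball of bounded variation and the set of monotone functions with values in $[0,1]$, with $s=1$;
\item the set of convex functions with values in $[-1,1]$, with $s=2$.
\end{itemize}
The entropy bounds are classical \cite{BS,GS}. For the cubes, add $cD^{-s}\sum_iz_i\psi(Dx-i+1)$ to $0$, to $x$ or to $x^2$, where $\psi$ is a sufficiently smooth piecewise polynomial bump supported in $(0,1)$ and $c$ is small.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s$ and $A$, and on $m$ and $\alpha$ for deep networks. We write $a\asymp b$ for $cb\le a\le Cb$.

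\subsection{Projection and entropy}
For convex sets, (H-2) follows from the order of the entropy alone.

\begin{theorem}\label{thGeom}
Let $K$ be compact and convex, let $s>1/2$, and assume that $d^{-s}/A\le e_d(K)\le Ad^{-s}$ for all $d\ge1$. Then, for every $D$, the orthogonal projection of $K$ on some $D$ dimensional subspace contains a ball of radius $cD^{-s}$. In particular, (H-2) holds with a larger constant $A$.
\end{theorem}

The theorem is false for $s<1/2$. The closed convex hull $K$ of the functions $\pm(\log(k+1))^{-s}\phi_k$ has entropy numbers of order $d^{-s}$ \cite{CKP}. If $\xi$ is a standard Gaussian vector in a $D$ dimensional subspace, the variances of the $\langle\xi,\phi_k\rangle$ are at most one and sum to $D$. Hence $\E\sup_{g\in K}\langle\xi,g\rangle$ is $O(\sqrt{\log D})$, whereas (H-2) would make it at least $cD^{1/2-s}$.

\subsection{Relation to previous works}
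Theorem \ref{thGeom} is close to the results of Milman and Pisier \cite{MP,Pisier}, who compare the entropy of a symmetric convex set with the volumes of its projections, with a logarithmic loss in general. Such a loss would change the order of our bounds. We avoid it by studying the derivative of the metric projection of a Gaussian vector on a part of $K$. This projection is the least squares estimator under a convex constraint, whose relation to local Gaussian widths is described in \cite{Chatterjee}.

\section{Cost of learning}\label{secCost}
\subsection{Arbitrary activation functions}
Let $\mathcal B_\omega$ be the space of bounded continuous real functions on $\R$ whose Fourier transform is supported in $[-\omega,\omega]$. The activation function enters our bounds only through
\[
E_\omega(T)=\inf_{S\in\mathcal B_\omega}\sup_{u\in\R}|T(u)-S(u)|.
\]

\begin{theorem}\label{thGeneral}
Let $T$ be a Borel function with $|T|\le1$, let $B>0$, let $d\ge1$ be an integer and put $\omega=d^{s+1}/B$. Consider the class $\F_1(B)$ and all distributions with $G\in K$.
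\begin{enumerate}
\item Under (H-1), there is an SQ learner of cost $e^{Cd}$ with error at most $4E_\omega(T)+e^{-d}$. It depends on $d$, $s$ and $A$, but not on $T$, $B$ or $K$.
\item Under (H-2), every SQ learner of cost $e^d$ has error at least
\[
cE_{C\omega}(T)/\sqrt d-e^{-d}.
\]
\item Under (H-2) with explicit cubes, any learner of cost $N$ and error $\eps\le cE_{C\omega}(T)/\sqrt d$ yields a test for LPN in dimension $6d$ of cost $(Nd/\eps)^{O(1)}$.
\end{enumerate}
\end{theorem}

This covers every sigmoid allowed in \cite{RC}. The projection $\Pi_p$ on the span of $\phi_1,\dots,\phi_p$ does not increase entropy numbers, so the first statement also applies to $\Pi_pG$. Since an inner product then takes $O(p)$ arithmetic operations, competing with projection based MLPs costs $pe^{Cd}$. The dimension of the projection is only a linear factor.

\subsection{Logistic networks}
For $T(u)=1/(1+e^{-u})$, we obtain matching bounds at every fixed depth. We write $\ell=\log(1/\eps)$.

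\begin{theorem}\label{thLogistic}
Let $T$ be logistic, fix $m$ and $\alpha$, and let $K$ satisfy (H-1) and (H-2). Let $\eps\le c$ and $1\le B\le\eps^{-1/4}$. The least cost $N$ of an SQ learner with error $\eps$ for $\F_m(B)$, over all distributions with $G\in K$, satisfies
\begin{equation}\label{eqMain}
\log N\asymp\ell+(B\ell)^{1/(s+1)}.
\end{equation}
The lower bound holds even if the regression function is known to belong to $\F_1(B)$.

If the cubes are explicit, any learner of cost $N'$ and error $\eps$ yields a test for LPN in dimension $\lfloor c(B\ell)^{1/(s+1)}\rfloor$ of cost $(N'/\eps)^{O(1)}$.
\end{theorem}

By Theorem \ref{thGeom}, formula \eqref{eqMain} holds for every compact convex set whose entropy numbers have order $d^{-s}$ with $s>1/2$. Its second term is the solution of \eqref{eqBalance}. That term is $(B\ell)^{1/2}$ for Lipschitz curves and for curves of bounded variation alike, although linear projections approximate the latter much less well.

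The SQ cost is polynomial in $1/\eps$ if and only if
\[
B=O(\ell^{\,s}).
\]
Suppose that LPN needs cost $\exp(D^{1-o(1)})$ and that the cubes are explicit. Then no learner of any kind has polynomial cost when $B\ge\ell^{\,\beta}$ with $\beta>s$. This obstacle is computational, since empirical error minimization reaches error $\eps$ from $(B/\eps)^{O(1)}$ examples by the usual Rademacher bounds \cite{BM}.

\subsection{Gaussian inputs}
The distributions that prove the previous lower bounds are discrete. The same cost arises for a single, known Gaussian law. We assume that
\begin{itemize}
\item[(H-3)] $G=\sum_k\sigma_k\xi_k\phi_k$, with independent standard Gaussian $\xi_k$ and known $\sigma_k$ such that $k^{-s-1/2}/A\le\sigma_k\le Ak^{-s-1/2}$.
\end{itemize}
Learners now read their inputs through the coordinates on $(\phi_k)$. Brownian motion corresponds to $s=1/2$.

\begin{theorem}\label{thGauss}
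Assume (H-3), let $\eps\le c$, and let the conditional law of $Y$ given $G$ be arbitrary. Consider one of the following classes:
\begin{enumerate}
\item $\F_1(B)$ with logistic $T$ and $1\le B\le\eps^{-1/4}$, and put $\Gamma=(B\ell)^{1/(s+1)}$;
\item $\F_1(1)$ with $T(u)=u_+=\max(u,0)$ and biases in $[-1,1]$, and put $\Gamma=\eps^{-2/(2s+3)}$.
\end{enumerate}
The least cost $N$ of an SQ learner with error $\eps$ satisfies $\log N\asymp\ell+\Gamma$. Any learner of cost $N'$ and error $\eps$ yields a test for CLWE in dimension $\lfloor c\Gamma\rfloor$ of cost $(N'/\eps)^{O(1)}$.
\end{theorem}

On Brownian motion, the SQ cost of single hidden layer ReLU networks is thus $\exp(\Theta(\eps^{-1/2}))$. For logistic networks, it is polynomial exactly when $B=O(\sqrt\ell)$.

\subsection{Relation to previous works}
The closest upper bound is due to Shalev-Shwartz, Shamir and Sridharan \cite{SSS}. They learn a sigmoidal neuron on the unit ball of a Hilbert space in time $\exp(O(B\log(B/\eps)))$, and show under a cryptographic assumption that time polynomial in $B$ is impossible. We use their kernel separately on the cells of a Voronoi partition, as in localized support vector machines \cite{MS}.

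The kernel approach was extended to deep networks with entire activation functions in \cite{ZLJ}, and to ReLU and logistic networks in \cite{GKKT}. The latter composes polynomial approximations, so that the degrees of the layers multiply. Lemma \ref{lemDepth} replaces the resulting power of $\ell$ by $\ell$ itself. Its argument is similar in spirit to Sherstov's robust polynomials \cite{Sherstov}. Faster learning under a decay condition on the eigenvalues of the kernel matrix is shown in \cite{GK}.

For lower bounds, the SQ argument is that of \cite{BFJ}, and the correlation between neurons and parities was exploited in \cite{KKMS}. Periodic targets are used against neural networks in \cite{SVWX}, and with CLWE in \cite{SZB,DKR}. Polynomial approximation is known to characterize SQ learning under the isotropic Gaussian law \cite{DKPZ}, and distribution free learning from correlational queries \cite{GKK}. Our treatment of arbitrary activation functions rests on the Jackson--Stechkin inequality of Foucart, Kryakin and Shadrin \cite{FKS}. Weighted Hermite expansions like the one used for Theorem \ref{thGauss} are standard in infinite dimensional approximation \cite{BCDM}.

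To our knowledge, none of these works gives matching bounds in terms of the regularity or the entropy of the inputs.

\section{Conclusion}
For logistic functional MLPs of fixed depth, we have determined the SQ cost of learning up to a constant in the exponent. On convex input sets with entropy exponent $s>1/2$, it depends on the inputs only through $s$. Regularity raises the norm of the weight functions that can be learned in polynomial time to $\log^s(1/\eps)$, and in this model no further.

Several questions remain. The two bounds of Theorem \ref{thGeneral} differ by a factor $\sqrt d$. This factor is harmless for the logistic function, but it affects the exponent when $E_\omega(T)$ decreases only polynomially. For ReLU networks we found the exact exponent on Gaussian inputs only. Our algorithms output kernel or polynomial predictors rather than perceptrons, and the number of examples they use is polynomially related to their cost. We do not know whether gradient descent on an MLP can achieve \eqref{eqMain}, or what the cost becomes when examples are scarce.

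\section{Proofs}\label{secProofs}
\subsection{Theorem \ref{thGeom}}
We use Sudakov's minoration, Dudley's entropy bound and concentration on the sphere (see \cite{Pisier}). Fix a large integer $k$ and put $\delta=k^{-s}$.

\subsubsection{Step one}
The lower bound on $e_{2k}(K)$ gives $2^{2k}$ points of $K$ at mutual distances at least $c\delta$. Since $2^k$ balls of radius $2A\delta$ cover $K$, one of these balls contains $2^k$ of the points. Translate $K$ so that one of them is the origin, and let $Q\subset K$ be their convex hull. It lies in the ball of radius $4A\delta$.

Let $\xi$ be a standard Gaussian vector in the span of $Q$, and let $H(y)=\max_{x\in Q}\langle y,x\rangle$. Sudakov's minoration and the bound on a maximum of $2^k$ Gaussian variables give $\E H(\xi)\asymp\delta\sqrt k$.

Let $F(\xi)$ be the point of $Q$ closest to $t\xi$, where $t=C_1\delta/\sqrt k$. It maximizes $\langle\xi,x\rangle-\|x\|^2/(2t)$ over $Q$. Hence $\E\langle\xi,F\rangle\ge\E H(\xi)-8A^2\delta^2/t$, and for a large constant $C_1$,
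\begin{equation}\label{eqCorr}
c_1\delta\sqrt k\le\E\langle\xi,F\rangle\le C\delta\sqrt k.
\end{equation}

\subsubsection{Step two}
We show that $F$ has variance at least $c\delta^2$. Put $x_0=\E F\in Q$ and, for $r\le\delta$,
\[
W=\max\{\langle\xi,x-x_0\rangle:\ x\in Q,\ \|x-x_0\|\le r\}\ge0.
\]
The logarithm of the covering number of $K$ at a radius $u\le1$ is at most $Cu^{-1/s}$. As $s>1/2$, Dudley's bound gives
\[
\E W\le C\int_0^ru^{-1/(2s)}\di u\le C\delta\sqrt k\,(r/\delta)^{1-1/(2s)}.
\]
We choose $r=c\delta$ so that $\E W\le c_1\delta\sqrt k/2$. By the Gaussian Poincar\'e inequality, $\E W^2\le(\E W)^2+r^2\le C\delta^2k$.

Convexity gives $\langle\xi,F-x_0\rangle\le(1+\|F-x_0\|/r)W$. Taking expectations, and using \eqref{eqCorr} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eqVar}
\E\|F-x_0\|^2\ge c\delta^2.
\end{equation}

\subsubsection{Step three}
The metric projection on $Q$ is the $1$-Lipschitz gradient of a convex function. Thus $\nabla F=tJ$ almost everywhere, where $J(\xi)$ is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives $t\,\E\tr J=\E\langle\xi,F\rangle$, so that $\E\tr J\le Ck$.

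Let $v_j$ be the squared $L^2$ norm of the component of degree $j$ in the Hermite expansion of $F$. Then
\[
\sum_{j\ge1}v_j\ge c\delta^2,\qquad\sum_{j\ge1}jv_j=t^2\,\E\tr J^2\le C\delta^2,
\]
where the first inequality is \eqref{eqVar}. Hence $\sum_{j=1}^{j_0}v_j\ge c\delta^2$ for a constant $j_0$.

Write $\xi=(\xi'+\xi'')/\sqrt2$ with independent standard Gaussian vectors, and put $\bar J=\E[J(\xi)|\xi']$. This conditional expectation multiplies Hermite components of degree $j$ by $2^{-j/2}$. Therefore
\[
t^2\,\E\tr\bar J^2=\sum_{j\ge1}j2^{1-j}v_j\ge c\delta^2.
\]
We have found that $\E\tr\bar J^2\ge ck$ and $\E\tr\bar J\le Ck$. The eigenvalues of $\bar J$ lie in $[0,1]$, so the number of those above $\theta$ is at least $\tr\bar J^2-\theta\tr\bar J$. For a small constant $\theta$, this has expectation at least $ck$. We can therefore fix $\xi'$ and a subspace $V$ of dimension $q\ge ck$ on which $\bar J\ge\theta$.

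\subsubsection{Step four}
Let $P$ be the orthogonal projector on $V$. Integrating by parts in $\xi''$,
\[
\E H(P\xi'')\ge\E\Bigl\langle P\xi'',F\Bigl(\frac{\xi'+\xi''}{\sqrt2}\Bigr)\Bigr\rangle=\frac t{\sqrt2}\tr(P\bar J)\ge ctq.
\]
The mean of $H$ on the unit sphere of $V$ is thus at least $ct\sqrt q\ge c_2\delta$.

We conclude as in Milman's proof of Dvoretzky's theorem. The function $H$ is $4A\delta$-Lipschitz, so $H\ge3c_2\delta/4$ on the sphere outside a set of measure $2e^{-cq}$. The unit sphere of a $D$ dimensional subspace has a net of mesh $c_2/(16A)$ with $C^D$ points. If $k$ is a large constant multiple of $D$, some rotation of $V$ moves the whole net outside the exceptional set. Then $H\ge c_2\delta/2$ on the unit sphere of the rotated subspace. This means that the projection of $Q$ on that subspace contains the centered ball of radius $c_2\delta/2\ge cD^{-s}$. Such a ball contains a cube of half side $cD^{-s-1/2}$. \qed

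\subsection{Common tools}
The first lemma is a standard form of kernel learning (compare \cite{BBV,FGV}).

\begin{lemma}\label{lemKernel}
Let $R\ge2$. Let $\Phi$ map inputs to a Hilbert space, with $\|\Phi\|\le R$, and suppose that $\langle\Phi(g),\Phi(g')\rangle$ can be evaluated in $R$ operations. There is an SQ learner of cost $R^{O(1)}$ such that, for every $f$ and every $\theta$ with $\|\theta\|\le R$,
\[
\E\risk(h)\le\risk(f)+4\,\E|f(G)-\langle\theta,\Phi(G)\rangle|+1/R.
\]
\end{lemma}

\begin{proof}
Let $\lambda(y,u)=(y-u)^2$ for $|u|\le1$, continued along its tangents for $|u|>1$. This loss is convex and $4$-Lipschitz in $u$. It lies between $(y-\bar u)^2$ and $(y-u)^2$, where $\bar u$ is $u$ clipped to $[-1,1]$.

Draw $n$ inputs and let $P$ be the projector on the span of their images under $\Phi$. Let $\Sigma=\E[\Phi\otimes\Phi]$ and let $\widehat\Sigma$ be its empirical version. As $\widehat\Sigma(I-P)=0$, the mean square of $\langle\theta-P\theta,\Phi(G)\rangle$ is at most $R^2\|\Sigma-\widehat\Sigma\|_{HS}$, whose expectation is at most $R^4/\sqrt n$. Replacing $\theta$ by $P\theta$ therefore adds at most $4R^2n^{-1/4}$ to the expected loss.

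It remains to minimize the convex $4R$-Lipschitz function $\theta\mapsto\E\lambda(Y,\langle\theta,\Phi(G)\rangle)$ on the ball of radius $R$ in the range of $P$. An orthonormal basis of this range is computed from the Gram matrix. With at most $n$ queries of precision $1/n$, we obtain the gradient up to an error of norm $4R/\sqrt n$. The average of $n$ projected gradient steps is then within $CR^2/\sqrt n$ of the minimum. We take $n=\lceil CR^{12}\rceil$ and output the clipped predictor.
\end{proof}

Let $\mathcal A$ be the space of functions $P(x)=\sum_{j\ge0}\langle\theta_j,x^{\otimes j}\rangle$ on the unit ball of $L^2(\mu)$, with the norm $\|P\|_{\mathcal A}=\inf\sum_j2^{j/2}\|\theta_j\|$, the infimum being over all such representations. Tensor products show that $\|PP'\|_{\mathcal A}\le\|P\|_{\mathcal A}\|P'\|_{\mathcal A}$.

A function $S\in\mathcal B_\omega$ is entire and satisfies Bernstein's inequality $\|S^{(j)}\|_\infty\le\omega^j\|S\|_\infty$. Its Taylor series gives
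\begin{equation}\label{eqTaylor}
\|S(b+\langle w,\cdot\rangle)\|_{\mathcal A}\le\|S\|_\infty\,e^{\sqrt2\,\omega\|w\|}.
\end{equation}

\begin{lemma}\label{lemLocal}
Assume (H-1), let $L\ge1$ and put $r=8Ad^{-s}$. There is an SQ learner of cost $e^{CLd}$ with the following property. Suppose that every $f\in\F$ is bounded by $1$ and that, for every $g_0$, the function $x\mapsto f(g_0+rx)$ is uniformly within $\eta$ of some $P$ with $\|P\|_{\mathcal A}\le e^{Ld}$. Then the error for $\F$ is at most $4\eta+e^{-d}/2$.
\end{lemma}

\begin{proof}
The set $K$ has a partition into at most $2^d$ parts of diameter at most $r/2$. Draw $n=\lceil16e^{2d}\rceil$ inputs, and select among them a maximal family of centers at mutual distances greater than $r/2$. There are at most $2^d$ centers. If a part contains one of the $n$ inputs, all its points are within $r$ of a center. The other parts have expected total mass at most $2^d\max_{0\le p\le1}p(1-p)^n\le e^{-d}/16$.

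If $g$ is farther than $r$ from every center, put $\Phi(g)=0$. Otherwise let $g_0$ be the nearest center and $x=(g-g_0)/r$. Define $\Phi(g)$ as $(2^{-j/2}x^{\otimes j})_{j\ge0}$, placed in a copy of the tensor space attached to $g_0$, the copies being orthogonal. Then $\|\Phi\|^2\le2$. The kernel is $(1-\langle x,x'\rangle/2)^{-1}$ within a cell and zero across cells.

Joining the approximations $P$ at the different centers gives a vector $\theta$ of norm at most $2\cdot2^{d/2}e^{Ld}$. It satisfies $|f-\langle\theta,\Phi\rangle|\le\eta$ on the cells, and $|f-\langle\theta,\Phi\rangle|\le1$ elsewhere. We apply Lemma \ref{lemKernel} with $R=Ce^{(L+1)d}$.
\end{proof}

The last lemma is the source of all our lower bounds.

\begin{lemma}\label{lemHard}
Fix the law of $G$ and $0<\eta\le1$. Let $\chi_1,\dots,\chi_M$ be functions bounded by $1$ such that $\sum_j(\E[\chi_j\psi])^2\le2\,\E\psi^2$ for every $\psi\in L^2$. Under $P_j$, let $Y\in\{\pm1\}$ and $\E[Y|G]=\eta\chi_j(G)$. Under $P_0$, let $Y$ be an independent uniform sign.
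\begin{enumerate}
\item For every SQ learner of cost $N$, there are an index $j$ and admissible answers such that $\E\risk(h)\ge1-4\eta^2N^3/M$ under $P_j$.
\item A learner of cost $N$ with $\E\risk(h)\le1-\eps$ under every $P_j$ yields a test of $P_0$ against the $P_j$ of cost $(N/\eps)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the random choices and the unlabeled inputs of the SQ learner. Answer every query by its expectation under $P_0$, and let $h_0$ be the output. The expectations of a query under $P_j$ and $P_0$ differ by $\eta\,\E[\chi_j\psi_1]$, where $\psi_1=(\psi(\cdot,1)-\psi(\cdot,-1))/2$. This exceeds $1/N$ in absolute value for at most $2N^2$ indices. So all the answers are admissible, except for at most $2N^3$ indices.

Under $P_j$, we have $\risk(h)-1=\E h^2-2\eta\,\E[\chi_jh]\ge-\eta^2$. For the $M'$ indices that are not exceptional, the output is $h_0$. With $a^2=\E h_0^2$, the sum of $\risk(h_0)-1$ over these indices is at least $M'a^2-2\eta\sqrt{2M'}\,a\ge-2\eta^2$. The average of $\risk(h)-1$ over all indices is therefore at least $-\eta^2(2N^3+2)/M$. Averaging over the random choices proves the first claim.

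For the second, clip the output to $[-1,1]$, which does not increase its risk. Under $P_0$, every predictor has risk at least $1$. Under $P_j$, Markov's inequality shows that the risk is at most $1-\eps/2$ with probability at least $\eps/2$. The test runs the learner $O(1/\eps)$ times and estimates each risk within $\eps/5$ on fresh examples.
\end{proof}

Finally, we fix an even Schwartz function $V$ with integral one whose Fourier transform is supported in $[-1,1]$, and we put $V_\omega(u)=\omega V(\omega u)$. If $U''$ is a finite measure of total variation $\|U''\|$, the second difference of $U$ with step $y$ has $L^1$ norm at most $y^2\|U''\|$. Integrating against $V_\omega(y)/2$ gives
\begin{equation}\label{eqSmooth}
\|U-U*V_\omega\|_{L^1(\R)}\le C\omega^{-2}\|U''\|.
\end{equation}

\subsection{Theorem \ref{thGeneral}}
\subsubsection{Step one}
Choose $S\in\mathcal B_\omega$ with $\|T-S\|_\infty\le E_\omega(T)+e^{-d}/8$, so that $\|S\|_\infty\le3$. Replace $T$ by $S$ in a network of $\F_1(B)$. By \eqref{eqTaylor}, on any ball of radius $r=8Ad^{-s}$ the result has norm at most $3e^{\sqrt2\,\omega Br}=3e^{8\sqrt2Ad}$ in $\mathcal A$. Lemma \ref{lemLocal} proves the first statement.

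\subsubsection{Step two}
Put $\nabla_hT(u)=(T(u+h/2)-T(u-h/2))/2$. We show that, for every integer $k\ge1$ and every $H>0$,
\begin{equation}\label{eqJackson}
E_{C/H}(T)\le4\sqrt k\sup_{0<h\le H}\|\nabla_h^{2k}T\|_\infty.
\end{equation}
The argument is that of \cite{FKS}. Let $\kappa_a$ be the triangular probability density on $[-a,a]$. Average the identity
\[
(-4)^k\nabla_h^{2k}T(u)=\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}T(u+jh)
\]
over $h$ with density $\kappa_H$, and divide by $\binom{2k}k\ge4^k/(2\sqrt k)$. The right side becomes $W=T+U*T$, where
\[
U=2\sum_{j=1}^k(-1)^j\binom{2k}{k+j}\binom{2k}k^{-1}\kappa_{jH}.
\]
The left side shows that $\|W\|_\infty\le2\sqrt k\sup_{0<h\le H}\|\nabla_h^{2k}T\|_\infty$.

As $\|\kappa_a''\|=4/a^2$, we have $\|U''\|\le C/H^2$ uniformly in $k$. By \eqref{eqSmooth}, $U_1=U-U*V_{\omega'}$ has $L^1$ norm at most $1/2$ for $\omega'=C/H$. Now
\[
T=W-U_1*T-U*V_{\omega'}*T.
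\]
The last term belongs to $\mathcal B_{\omega'}$, and convolution with $U_1$ preserves this space. Hence $E_{\omega'}(T)\le\|W\|_\infty+E_{\omega'}(T)/2$, which is \eqref{eqJackson}.

\subsubsection{Step three}
Let $G=g(z)$, with $z$ uniform on the cube of (H-2) in dimension $D$, and put
\begin{equation}\label{eqH}
H=2BD^{-s-1}/A.
\end{equation}
For $h\le H$ and $S\subset\{1,\dots,D\}$, the weight function $\frac h{2\rho}\sum_{i\in S}u_i$ has norm at most $B$. So $\F_1(B)$ contains every neuron $T(b+Z)$ with $Z=\frac h2\sum_{i\in S}z_i$. Moreover, for every bounded function $F$,
\[
\E[\chi_S(z)F(b+Z)]=\nabla_h^{|S|}F(b).
\]

Take $D=12d$, $|S|=6d$ and $\E[Y|G]=\chi_S(z)/2$. Put $\mu_1=\|\nabla_h^{6d}T\|_\infty$ and $\mu_2=\|\nabla_h^{12d}T\|_\infty$. By \eqref{eqJackson}, we can choose $h\le H$ so that $\mu_2\ge cE_{C\omega}(T)/\sqrt d$. There are two cases.
\begin{itemize}
\item If $\mu_1^2\ge\mu_2$, take $f=\pm\frac{\mu_1}2T(b+Z)$. The infimum of the risk over $b$ and the sign is at most $1-\mu_1^2/2+\mu_1^2/4$.
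\item If $\mu_1^2<\mu_2$, take $f=\pm\frac12\nabla_h^{6d}T(b+Z)$. This is a network of $\F_1(B)$, bounded by $\mu_1/2$. The infimum of the risk is at most $1-\mu_2/2+\mu_1^2/4$.
\end{itemize}
In both cases, $\inf_{\F_1(B)}\risk\le1-\mu_2/4$.

\subsubsection{Step four}
The functions $\chi_S$ are orthonormal, and their number is $\binom{12d}{6d}\ge2^{6d}\ge e^{4d}$. Lemma \ref{lemHard} with $\eta=1/2$ and $N=e^d$ proves the second statement.

For the third, $\eps\le\mu_2/8$ implies $\E\risk(h)\le1-\eps$ for every $S$ of size $6d$, so Lemma \ref{lemHard} provides a test. Given examples of LPN in dimension $6d$, append $6d$ uniform signs to $z$ and multiply $Y$ by the first $j$ of them. This preserves the null hypothesis. Under the alternative, one value of $j\in\{0,\dots,6d\}$ produces a parity of size exactly $6d$. We try all values, after reducing the error probability of the test by repetition. \qed

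\subsection{Theorem \ref{thLogistic}}
The logistic function satisfies $T(u)=\frac12+\int_0^\infty\sin(tu)/\sinh(\pi t)\di t$. For $\omega\ge1$, put
\begin{equation}\label{eqTomega}
T_\omega(u)=\frac12+\int_0^\omega\frac{\sin(tu)}{\sinh(\pi t)}\di t.
\end{equation}
Then $T_\omega\in\mathcal B_\omega$, $\|T-T_\omega\|_\infty\le e^{-\omega}$ and $\|T_\omega\|_\infty\le2$. Differentiating \eqref{eqTomega} shows that $T_\omega'$, and hence $T_\omega$, is bounded by an absolute constant on the strip $|\operatorname{Im}u|\le1$.

\subsubsection{Step one}
Let $\Lambda\ge1$. We say that a function $f$ from the unit ball to $[-1,1]$ has \emph{order} $\Lambda$ if, for every integer $k\ge1$, there is $P_k$ with
\[
\|f-P_k\|_\infty\le e^{-k},\qquad\|P_k\|_{\mathcal A}\le e^{\Lambda k}.
\]
This property is preserved by linear combinations whose coefficients have $\ell^1$ norm at most one.

\begin{lemma}\label{lemDepth}
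If $f$ has order $\Lambda$, then $T(b+\alpha f)$ has order $C\Lambda$ for every $b$, where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Put $k_0=\lceil\log\alpha\rceil+3$ and, for complex $\zeta$,
\[
f_\zeta=P_{k_0}+\sum_{j\ge1}\zeta^j(P_{k_0+j}-P_{k_0+j-1}).
\]
The series converges uniformly on the unit ball when $|\zeta|<e$, and $f_1=f$. For $|\zeta|\le2$,
\[
|f_\zeta-P_{k_0}|\le e^{-k_0}(1+e)\sum_{j\ge1}(2/e)^j\le1/\alpha.
\]
In particular, $|f_\zeta|\le3$ and $|\operatorname{Im}(\alpha f_\zeta)|\le1$.

Fix $k$ and put $\omega=k+2$. The $j$-th Taylor coefficient of $u\mapsto T_\omega(b+\alpha u)$ at zero is at most $2(\alpha\omega)^j/j!$ in absolute value. So a Taylor polynomial $Q$ of degree $q\le Ck$ approximates this function within $e^{-k-2}$ on the disc $|u|\le3$.

Write $Q(f_\zeta)=\sum_j\varphi_j\zeta^j$, where the $\varphi_j$ are real functions. This sum is bounded by a constant for $|\zeta|\le2$, so Cauchy's inequalities give $\|\varphi_j\|_\infty\le C2^{-j}$. For some $n\le Ck$, the function $P=\sum_{j\le n}\varphi_j$ is then within $e^{-k-2}$ of $Q(f)$. It is therefore within $3e^{-k-2}\le e^{-k}$ of $T(b+\alpha f)$.

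To bound its norm, put $\varrho=e^{-\Lambda}/2$. The norms in $\mathcal A$ of the coefficients of $f_\zeta$, weighted by $\varrho^j$, sum to at most $3e^{\Lambda k_0}$. The absolute values of the coefficients of $Q$ sum to at most $2e^{\alpha\omega}$. Since the norm is submultiplicative,
\[
\|P\|_{\mathcal A}\le\varrho^{-n}\sum_j\varrho^j\|\varphi_j\|_{\mathcal A}\le2\varrho^{-n}e^{\alpha\omega}(3e^{\Lambda k_0})^q\le e^{C\Lambda k}.\qedhere
\]
\end{proof}

\subsubsection{Step two}
Take $d=\lceil\ell+(B\ell)^{1/(s+1)}\rceil$ and $r=8Ad^{-s}$. By \eqref{eqTaylor} applied to $T_k$, a neuron of the first layer has order $C(1+Br)$ as a function of $x=(g-g_0)/r$. By Lemma \ref{lemDepth} and induction on the layers, so does every network of $\F_m(B)$.

With $k=\lceil\ell\rceil+3$, we have $(1+Br)k\le Cd$. Lemma \ref{lemLocal} gives an SQ learner of cost $e^{Cd}$ and error at most $4e^{-k}+e^{-d}/2\le\eps$. This is the upper bound in \eqref{eqMain}.

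\subsubsection{Step three}
We now represent parities exactly. For real numbers $c_0,\dots,c_D$ and $h>0$, let $R(b)=\sum_{j=0}^Dc_jT(b+hj)$. This is a rational function of $e^b$ of degree at most $D+1$. Unless it is constant, it takes each value at most $D+1$ times. Hence $\int|R'|\le2(D+1)\|R\|_\infty$.

The Fourier transform of $T'$ at $t>0$ is $\pi t/\sinh(\pi t)\ge e^{-\pi t}$. Evaluating the Fourier transform of $R'$ at $\pi/h$, we obtain
\[
\Bigl|\sum_{j=0}^D(-1)^jc_j\Bigr|\le2(D+1)e^{\pi^2/h}\sup_b\Bigl|\sum_{j=0}^Dc_jT(b+hj)\Bigr|.
\]
By the separation theorem in $\R^{D+1}$, the vector $\eta((-1)^j)_{j\le D}$ belongs to the absolutely convex hull of the vectors $(T(b+hj))_{j\le D}$, $b\in\R$, whenever
\begin{equation}\label{eqEta}
0<\eta<\frac{e^{-\pi^2/h}}{2(D+1)}.
\end{equation}
Take $h=H$ as in \eqref{eqH}, and let $j$ count the indices $i\in S$ with $z_i=1$. Then $\chi_S(z)=\pm(-1)^j$, and $hj$ differs from $\frac h2\sum_{i\in S}z_i$ by a constant. Under \eqref{eqEta}, every $\eta\chi_S$ thus coincides on the cube with a network of $\F_1(B)$.

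\subsubsection{Step four}
Let $D=\lfloor c(B\ell)^{1/(s+1)}\rfloor$, with $c$ so small that $\pi^2/H\le\ell/8$. As $D\le\ell\eps^{-1/4}$, the value $\eta=2\sqrt\eps$ satisfies \eqref{eqEta} for small $\eps$. When $\E[Y|G]=\eta\chi_S$, the best network has risk $1-4\eps$, so a learner with error $\eps$ has expected risk at most $1-3\eps$. Lemma \ref{lemHard} with $M=2^D$ gives $N^3\ge\frac3{16}2^D$.

The constants $\pm2\sqrt\eps$ are also networks. If $1/N\ge2\sqrt\eps$, the answers computed under $P_0$ are admissible for both of these regression functions. The average of the two errors is then at least $4\eps$. Therefore
\begin{equation}\label{eqTrivial}
N>1/(2\sqrt\eps).
\end{equation}
The two bounds give the lower bound in \eqref{eqMain}.

Finally, replacing $Y$ by a fresh uniform sign with probability $1-2\eta$ turns LPN into the testing problem of Lemma \ref{lemHard}. This proves the last statement. \qed

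\subsection{Theorem \ref{thGauss}}
\subsubsection{Step one}
For an integer $d\ge1$, put $\rho_k=(k/d)^{2s+1}$ and $L=2A^2+4$. Let $I$ be the set of finitely supported multi-indices $\nu$ with $\prod_k(1+\rho_k)^{\nu_k}\le e^{Ld}$. Then
\[
|I|\le e^{Ld}\sum_\nu\prod_k(1+\rho_k)^{-\nu_k}=e^{Ld}\prod_k(1+1/\rho_k)\le e^{Cd},
\]
because $\int_0^\infty\log(1+x^{-2s-1})\di x$ is finite. The set $I$ is closed under decreasing a coordinate, and it can be listed in $e^{Cd}$ operations.

Let $(H_\nu)$ be the orthonormal Hermite polynomials in the $\xi_k$, and let $\Phi$ be the vector $(H_\nu)_{\nu\in I}$, replaced by zero when its norm exceeds $R$. This truncation changes a polynomial with coefficient vector $\theta$ by at most $\|\theta\|\,|I|/R$ in $L^1$. By Lemma \ref{lemKernel}, cost $(e^d/\eps)^C$ gives error $C\eps$, provided that every neuron is within $C\eps$ in $L^1$ of a polynomial with indices in $I$ and $L^2$ norm at most $C$. The constant in front of $\eps$ is then removed by rescaling $\eps$.

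Fix $w=\sum_kw_k\phi_k$, and let $X=\langle w,G\rangle$, with standard deviation $\tau$. The squared moduli of the Hermite coefficients of $e^{itX}$ form the law of independent Poisson variables $\nu_k$ with means $\lambda_k=t^2w_k^2\sigma_k^2$. Markov's inequality applied to $\prod_k(1+\rho_k)^{\nu_k/2}$ bounds the mass outside $I$ by
\[
\exp\Bigl(-Ld/2+\sum_k\lambda_k(\sqrt{1+\rho_k}-1)\Bigr).
\]
So the part of $e^{itX}$ outside $I$ has $L^2$ norm at most $e^{-d}$ as soon as
\begin{equation}\label{eqPoisson}
\sum_k\lambda_k\min(\rho_k,\sqrt{\rho_k})\le A^2d.
\end{equation}
The Poisson law also shows that the part of degree at least one has norm at most $|t|\tau$, and that the part of degree at least two has norm at most $t^2\tau^2$. We note that $\sigma_k\sqrt{\rho_k}\le Ad^{-s-1/2}$.

\subsubsection{Step two}
In the logistic case, take $d=\lceil4\ell+\Gamma\rceil$ and replace $T$ by $T_\ell$, at the price of an error $\eps$. For $t\le\ell$, we have $\sum_k\lambda_k\rho_k\le\ell^2B^2A^2d^{-2s-1}\le A^2d$, so \eqref{eqPoisson} holds. By \eqref{eqTomega}, the part of $T_\ell(b+X)$ outside $I$ has norm at most
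\[
\int_0^\ell\frac{\min(e^{-d},t\tau)}{\sinh(\pi t)}\di t\le Ce^{-d/2}\sqrt\tau\le C\eps,
\]
since $\tau\le AB$. This gives the upper bound for the first class.

In the ReLU case, take $d=\lceil\Gamma\rceil$. If $\tau\le\eps$, the neuron is within $\eps$ of a constant. Otherwise put $\omega=(\eps\tau)^{-1/2}$ and $S=T*V_\omega$. The density of $X$ is at most $1/\tau$, so \eqref{eqSmooth} gives
\[
\E|T(b+X)-S(b+X)|\le C/(\omega^2\tau)=C\eps.
\]
Both $\|S'\|_\infty$ and the $L^2$ norm of $S(b+X)$ are at most $C$. For $|t|\le\omega$, the Cauchy--Schwarz inequality gives $\sum_kw_k^2\sigma_k\le\tau$, and hence
\[
\sum_k\lambda_k\sqrt{\rho_k}\le\omega^2Ad^{-s-1/2}\tau=Ad^{-s-1/2}/\eps\le Ad.
\]
So \eqref{eqPoisson} holds again.

The coefficient of $S(b+X)$ on $H_\nu$ is $\E[S^{(|\nu|)}(b+X)]\prod_k(w_k\sigma_k)^{\nu_k}/\sqrt{\nu_k!}$. As $S''=V_\omega$, the coefficients with $|\nu|\ge2$ are those of $e^{it(b+X)}$ integrated against $-\widehat V(t/\omega)/(2\pi t^2)$. Their contribution outside $I$ has norm at most
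\[
C\int_\R t^{-2}\min(e^{-d},t^2\tau^2)\di t\le Ce^{-d/2}.
\]
A term of degree one lies outside $I$ only if $1+\rho_k>e^{Ld}$, in which case $\sigma_k\le Ce^{-d}$. These terms contribute at most $Ce^{-d}$. Since $e^{-d/2}\le\eps$ for small $\eps$, the upper bound for the second class follows.

\subsubsection{Step three}
Put $D=\lfloor c\Gamma\rfloor$ and $\gamma=6\sqrt D$. For a unit vector $v\in\R^D$, let $Z=\sum_{k\le D}v_k\xi_k$ and $\tau=BD^{-s-1/2}/A$, with $B=1$ in the ReLU case. Then $\tau Z=\langle w,G\rangle$ for some $w$ with $\|w\|\le B$. Let $Y\in\{\pm1\}$ and $\E[Y|G]=e^{-1/2}\chi_v$, where $\chi_v=\sin(\gamma Z)$ in the logistic case and $\chi_v=\cos(\gamma Z)$ in the ReLU case. We show that some network has risk at most $1-2\eps$.

In the logistic case,
\[
\kappa=\E[T(\tau Z)\sin(\gamma Z)]=\int_0^\infty\frac{e^{-(t\tau-\gamma)^2/2}-e^{-(t\tau+\gamma)^2/2}}{2\sinh(\pi t)}\di t\ge\frac{e^{-\pi\gamma/\tau}}{2\tau}.
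\]
The inequality comes from keeping only $\gamma-1\le t\tau\le\gamma$ in the positive integrand. For small $c$ we have $\pi\gamma/\tau\le\ell/8$. As $\tau\le\eps^{-1/4}$, we get $\kappa\ge\eps^{3/8}/2$. The network $e^{-1/2}\kappa T(\tau Z)$ has risk at most $1-\kappa^2/e\le1-2\eps$.

In the ReLU case, put $h=\tau/\gamma$ and
\[
f=\tfrac14\bigl((\tau Z+h)_+-2(\tau Z)_++(\tau Z-h)_+\bigr)=\tfrac14(h-|\tau Z|)_+.
\]
On the support of $f$ we have $\E[Y|G]\ge e^{-1/2}\cos1>0.3$, while $0\le f\le1/24$. Hence $\risk(f)\le1-\E f/2$. Moreover, $\E f$ is at least a constant times $h/\gamma=D^{-s-3/2}/(36A)$. This makes $\E f\ge4\eps$ when the constant in the definition of $D$ is small enough.

\subsubsection{Step four}
There are $M$ unit vectors in $\R^D$, with $e^{cD}\le M\le e^D$, whose pairwise inner products are at most $1/2$ in absolute value. For two of them, $\|v\pm v'\|\ge1$, so that $|\E[\chi_v\chi_{v'}]|\le e^{-\gamma^2/2}=e^{-18D}$. The Gram matrix of the $\chi_v$ therefore has norm at most $2$, and Lemma \ref{lemHard} applies.

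A learner with error $\eps$ has expected risk at most $1-\eps$, so an SQ learner must satisfy $4N^3\ge\eps e^{cD}$. The bound \eqref{eqTrivial} holds for both classes, by the same argument as before. Together they give $\log N\ge c(\ell+\Gamma)$.

Finally, take an example $(\xi,\Theta)$ of CLWE. Use $\xi$ as the first $D$ scores of $G$, and draw the other scores when the learner asks for them. Draw $Y\in\{\pm1\}$ with mean $\sin\Theta$ in the logistic case and $\cos\Theta$ in the ReLU case. Under the null hypothesis, $Y$ is an independent uniform sign. Under the alternative, $\E[Y|G]=e^{-1/2}\chi_v$. Step three holds for every $v$, so the test in the proof of Lemma \ref{lemHard} solves CLWE. \qed

\begin{thebibliography}{99}
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BCDM} M. Bachmayr, A. Cohen, R. DeVore and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. \emph{ESAIM: M2AN} 51, 2017.
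\bibitem{BBV} M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: on kernels, margins, and low-dimensional mappings. \emph{Machine Learning} 65, 2006.
\bibitem{BM} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 2002.
\bibitem{BFM} P. M. Bern\'a, A. Falc\'o and D. Mond\'ejar. Resolution-consistent greedy neural approximation on infinite-dimensional spaces. arXiv:2608.20812, 2026.
\bibitem{BS} M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik} 73, 1967.
\bibitem{BFJ} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{BKW} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM} 50, 2003.
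\bibitem{BRST} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{CKP} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.} 60, 1999.
\bibitem{Chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.
\bibitem{DKPZ} I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\bibitem{DKR} I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.
\bibitem{FGV} V. Feldman, C. Guzm\'an and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
\bibitem{FKS} S. Foucart, Y. Kryakin and A. Shadrin. On the exact constant in the Jackson--Stechkin inequality for the uniform metric. \emph{Constr. Approx.} 29, 2009.
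\bibitem{GKKT} S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. \emph{COLT}, 2017.
\bibitem{GK} S. Goel and A. Klivans. Eigenvalue decay implies polynomial-time learnability for neural networks. \emph{NIPS}, 2017.
\bibitem{GKK} A. Gollakota, S. Karmalkar and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. Preprint, 2020.
\bibitem{GS} A. Guntuboyina and B. Sen. Covering numbers for convex functions. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{JM} S. Jiao and I. W. McKeague. Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210, 2026.
\bibitem{KKMS} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
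\bibitem{MS} M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{MP} V. Milman and G. Pisier. Gaussian processes and mixed volumes. \emph{Ann. Probab.} 15, 1987.
\bibitem{Pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{RS} J. Ramsay and B. Silverman. \emph{Functional Data Analysis}. Springer, 1997.
\bibitem{RC} F. Rossi and B. Conan-Guez. Theoretical properties of projection based multilayer perceptrons with functional inputs. \emph{Neural Processing Letters} 23(1), 55--70, 2006.
\bibitem{RDCV} F. Rossi, N. Delannay, B. Conan-Guez and M. Verleysen. Representation of functional data in neural networks. \emph{Neurocomputing} 64, 2005.
\bibitem{SSS} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.} 40, 2011.
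\bibitem{Sherstov} A. Sherstov. Making polynomials robust to noise. \emph{Theory of Computing} 9, 2013.
\bibitem{Shi} Z. Shi, J. Fan, L. Song, D.-X. Zhou and J. Suykens. Nonlinear functional regression by functional deep neural network with kernel embedding. arXiv:2401.02890, 2024.
\bibitem{SVWX} L. Song, S. Vempala, J. Wilmes and B. Xie. On the complexity of learning neural networks. \emph{NIPS}, 2017.
\bibitem{SZB} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem{ZLJ} Y. Zhang, J. Lee and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. \emph{ICML}, 2016.
\end{thebibliography}
\end{document}
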